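# Finite termination of the Lagrangian smoothing algorithm for quadratic assignment problems: a proof without concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia proved that the Lagrangian smoothing algorithm for symmetric quadratic assignment problems stops finitely at a KKT point of a continuation subproblem, provided the continuation parameter decreases to $-\infty$. We derive this theorem from one entrywise inequality, used twice. The proof needs no concavity, no eigenvalue estimate and no argument by descent through finitely many vertices. It also removes the spectral condition from Xia's threshold for the parameter.

*Keywords:* Quadratic assignment problem; Lagrangian smoothing; Frank–Wolfe algorithm; Finite termination; KKT

## 1. Introduction

Given real $n\times n$ matrices $A$ and $B$, the quadratic assignment problem (QAP) is

$$\min\ \operatorname{trace}(AXBX^T)\quad\text{s.t.}\quad X\in\Pi_n, \tag{1.1}$$

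where $\Pi_n$ is the set of permutation matrices; see [1] for background. Let $P_n$ be the set of doubly stochastic matrices, which is the convex hull of $\Pi_n$. As in [10], $A$ and $B$ are assumed symmetric.

The Lagrangian smoothing algorithm (LagSA) of Xia [10] relaxes $\Pi_n$ to $P_n$ and adds $\mu\operatorname{trace}(XX^T)$ to the objective. It takes a fixed number of Frank–Wolfe steps [3] for each value of a decreasing parameter $\mu$. The main result of [10], its Theorem 3.1, states that LagSA stops finitely at a KKT point of a subproblem if $\mu\to-\infty$. A Max-Cut analogue appears in [11].

Xia's proof has two independent parts. The first shows, by constructing multipliers, that all permutation matrices eventually become KKT points [10, Lemma 3.1]. The second shows that a Frank–Wolfe step eventually lands in $\Pi_n$ [10, Lemma 3.2]. It rests on strict concavity, obtained from the projection of Hadley et al. [4] and the spectrum of a Kronecker product.

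The other route known to us also starts from concavity. For a fixed concave objective, the iterates move between vertices and the objective decreases, so the finiteness of the vertex set forces termination. This argument is used by Mangasarian [6], and over $P_n$ by Maron and Lipman [7, Section 2] and Nguyen et al. [8, Theorem 15]. It can be adapted to LagSA, because the added term is constant on $\Pi_n$. The termination theorem of Jiang et al. [5, Theorem 4.2], for an $L_p$ penalty, likewise uses a concavity threshold.

In this article we show that concavity can be left out. Our only lemma is a strict form of Xia's Lemma 3.1, with the same constant, and we prove it by inspecting the rows of the gradient. Inequalities of this kind at the minimizer of a convex function are known to give finite convergence of conditional gradient methods; see Dunn [2]. The step that we have not seen elsewhere is to apply the inequality at the *far end* of each search segment. There it forces a full step, so one inequality does the work of both parts of Xia's proof.

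Section 2 recalls the algorithm, and Section 3 contains the whole proof. Section 4 gives an example in which the proof applies although the objective is strictly convex along the search segment. Section 5 concludes.

**Notation.** We write $\langle X,Y\rangle=\operatorname{trace}(XY^T)=\sum_{r,s}X_{rs}Y_{rs}$, and $e$ is the all-ones vector.

## 2. Lagrangian smoothing algorithm

The continuation subproblem $QAP(\mu)$ is

$$\min\ F_\mu(X):=\operatorname{trace}(AXBX^T)+\mu\operatorname{trace}(XX^T)\quad\text{s.t.}\quad X\in P_n. \tag{2.1}$$

Its gradient $\nabla F_\mu(X)=2(AXB+\mu X)$ is linear in $X$. A point $X\in P_n$ is a KKT point of $QAP(\mu)$ if there are $\lambda,\sigma\in\mathbb R^n$ such that

$$(\nabla F_\mu(X))_{rs}\ge\lambda_r+\sigma_s\quad\text{for all } r,s,\quad\text{with equality whenever } X_{rs}>0. \tag{2.2}$$

A *step* from $X\in P_n$ first finds a solution $S\in\Pi_n$ of the linear assignment problem

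$$\min\ \langle\nabla F_\mu(X),Y\rangle\quad\text{s.t.}\quad Y\in P_n. \tag{2.3}$$

It then finds a minimizer $\alpha^*$ of $\varphi(\alpha):=F_\mu(X+\alpha(S-X))$ on $[0,1]$ and moves to

$$X^+=X+(1-\beta+\beta\alpha^*)\,\alpha^*(S-X), \tag{2.4}$$

where $\beta\in[0,1]$ is fixed. Ties may be broken arbitrarily.

The point $X$ *passes the stopping test* if $X\in\Pi_n$ and $\langle\nabla F_\mu(X),S-X\rangle=0$. In other words, $X$ is a permutation matrix that solves its own problem (2.3).

**Algorithm 2.1** (LagSA [10]).

*Step 1:* Choose $X_0\in P_n$, $\beta\in[0,1]$, an integer $m\ge1$ and $\mu_0\in\mathbb R$. Put $i:=0$.

*Step 2:* With $\mu=\mu_i$, take $m$ steps $X_{k+1}:=X_k^+$, $k=0,\dots,m-1$. Apply the stopping test to $X_{m-1}$ and, optionally, to the earlier $X_k$. As soon as a tested point passes, stop and return it.

*Step 3:* Take $\mu_{i+1}<\mu_i$, put $X_0:=X_m$ and $i:=i+1$, and repeat Step 2.

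We call $i$ the index of the outer iteration. The option in Step 2 covers both testing at every step and testing once per outer iteration. In [10], $\mu_0$ is chosen to make the first subproblem convex; we do not need this restriction.

## 3. Convergence analysis

Let $\omega$ be the difference between the largest and the smallest of the finitely many numbers

$$(ASB)_{rs},\qquad S\in\Pi_n,\quad 1\le r,s\le n.$$

**Lemma 3.1.** *Let $\mu<-\omega$ and $S\in\Pi_n$. Then*

$$\langle\nabla F_\mu(S),S\rangle<\langle\nabla F_\mu(S),Y\rangle\quad\text{for all } Y\in P_n\setminus\{S\}. \tag{3.1}$$

**Proof.** Adding $\mu S$ to $ASB$ lowers one entry in each row by more than $\omega$, so that entry becomes the unique minimum of its row. Each row of $Y$ is a probability vector. Hence $\langle ASB+\mu S,Y\rangle$ is at least the sum of these row minima, with equality exactly when $Y=S$. □

**Theorem 3.1.** *Suppose that $\mu_I<-\omega$ for some index $I$, as is the case whenever $\mu_i\to-\infty$. Then Algorithm 2.1 stops in an outer iteration $i\le I+1$ and returns a permutation matrix that is a KKT point of $QAP(\mu_i)$.*

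**Proof.** Let $\mu<-\omega$. By (3.1), *every permutation matrix passes the stopping test*.

Also, *every step ends at the permutation matrix $S$ found in* (2.3). This is clear if $X=S$. Otherwise, by linearity of the gradient,

$$\varphi'(\alpha)=(1-\alpha)\underbrace{\langle\nabla F_\mu(X),S-X\rangle}_{\le\,0\text{ by (2.3)}}+\alpha\underbrace{\langle\nabla F_\mu(S),S-X\rangle}_{<\,0\text{ by (3.1)}}<0\qquad(0<\alpha\le1). \tag{3.2}$$

So $\alpha^*=1$, and (2.4) gives $X^+=S$.

Since $\mu_i<-\omega$ for all $i\ge I$, every iterate produced from outer iteration $I$ onward lies in $\Pi_n$, and the first one to be tested passes. The algorithm therefore stops in outer iteration $I+1$ at the latest.

Finally, in whichever outer iteration $i$ it stops, the returned $X\in\Pi_n$ solves the linear program (2.3) with $\mu=\mu_i$. By linear programming duality [9], an optimal solution of (2.3) admits a complementary dual feasible pair $(\lambda,\sigma)$. This is exactly (2.2). □

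**Remark 3.1.** Theorem 3.1 contains [10, Theorem 3.1]. The proof there requires $\mu_i<\min\{-\omega,-\hat\lambda_{\max}\}$, where $-\hat\lambda_{\max}$ is the value of $\mu$ below which $F_\mu$ is strictly concave on $P_n$; see [10, (3.15)]. Here only the first of these two conditions remains.

**Remark 3.2.** If the test is made at every step, the proof shows that at most $mI+2$ assignment problems are solved. A valid $I$ can be read off from the data and the sequence $\{\mu_i\}$. Indeed, each $(ASB)_{rs}$ is a sum of $n$ products of an entry of $A$ and an entry of $B$, so

$$\omega\le 2n\max_{r,s}|A_{rs}|\,\max_{r,s}|B_{rs}|.$$

## 4. An example

This section is not needed for the proof. It shows that (3.2) does not rely on concavity, even along the search segment.

Let $n\ge4$ be even, let $v\in\{-1,1\}^n$ satisfy $e^Tv=0$, and put $A=B=vv^T$. Then

$$F_\mu(X)=(v^TXv)^2+\mu\langle X,X\rangle,\qquad ASB=(v^TSv)\,vv^T.$$

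We have $|v^TSv|\le n$ on $\Pi_n$, with equality at the identity, so $\omega=2n$. The matrix $D=vv^T$ has zero row and column sums, and $F_\mu(D)=n^2(n^2+\mu)$. Thus $F_\mu$ is not concave on $P_n$ for any $\mu>-n^2$, whereas our proof applies for all $\mu<-2n$.

Now let $\mu>-n^2$ and take a step from $X=(ee^T+vv^T)/n\in P_n$. Here $v^TXv=n$ and $\langle X,X\rangle=2$. The $(r,s)$ entry of $\frac12\nabla F_\mu(X)$ equals $-n$ if $v_r\ne v_s$, and equals $n+2\mu/n>-n$ otherwise. So every solution $S\in\Pi_n$ of (2.3) matches indices of opposite sign, which gives $v^TSv=-n$ and $\langle X,S\rangle=0$. Therefore

$$\varphi(\alpha)=n^2(1-2\alpha)^2+\mu\bigl(2(1-\alpha)^2+n\alpha^2\bigr),$$

and

$$\varphi'(0)=-4(n^2+\mu)<0,\qquad \varphi'(1)=2n(2n+\mu),\qquad \varphi''=8n^2+2(n+2)\mu.$$

Two conclusions follow.

(i) On the nonempty interval $-4n^2/(n+2)<\mu<-2n$, the function $\varphi$ is strictly convex, and yet the step is full. For instance, $n=4$ and $\mu=-9$ give $\varphi(\alpha)=10\alpha^2-28\alpha-2$.

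(ii) For every $\mu>-2n=-\omega$ we have $\varphi'(0)<0<\varphi'(1)$. Then $0<\alpha^*<1$ and $X^+\notin\Pi_n$. So in this example no threshold larger than $-\omega$ guarantees that every step lands in $\Pi_n$.

For other data, concavity may set in first. If $B=-A$ and $A$ is the identity matrix, then $\omega=1$, while $F_\mu$ is strictly concave for all $\mu<1$. Neither of the two conditions in Remark 3.1 implies the other.

## 5. Conclusions and further discussion

For symmetric QAP, the finite termination of LagSA follows from one fact: once $\mu<-\omega$, each permutation matrix is the unique minimizer of its own linearization. At the current iterate, this fact makes the stopping test succeed. At the far end of the search segment, it makes the step full.

The argument uses only (3.1) and the fact that the gradient is affine. It therefore also applies when a linear term $\langle C,X\rangle$ is added to the objective, with $\omega$ computed from the entries of $ASB+C/2$. It gives no information on the quality of the returned permutation, for which we refer to [10, Theorems 3.2–3.4].
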